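\documentclass[twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\diag}{\mathrm{diag}}

\title{A Short Proof of the Passivity Properties of a\\ Multi-Producer District Heating Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Machado, Cucuzzella and Scherpen that the temperature dynamics of their multi-producer district heating model are shifted passive when flows, volumes and heat demands are constant. The original proof establishes that a convection matrix and its Schur complement are negative semidefinite, with a separate argument for vanishing flows. We instead differentiate the storage function in the volumes as well as the temperatures. Each transfer of water then contributes one non-positive term, and no matrix result or case distinction is needed. The resulting identity also holds for time-varying flows and tank levels, provided that the two compared trajectories share them and no tank layer empties. A direct proof of the companion hydraulic theorem, for constant booster pressures, is included.
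\end{abstract}

\section{Introduction}

District heating (DH) systems carry heat from production sites to buildings by circulating water through pipes. The use of renewable and residual heat favors installations with several producers and storage tanks \cite{lund}. Passivity is a useful property of such installations, because it supports the design of local controllers that require little knowledge of the network.

Control-oriented models for a single producer were developed in \cite{depersis11} for the hydraulics and in \cite{scholten} for temperatures and stored volumes. Upwind discretizations of heat transport in pipe networks are studied in \cite{rein,hauschild}. Machado, Cucuzzella and Scherpen \cite{mcs} formulated a thermo-hydraulic model with several producers, stratified tanks and a meshed network. Temperature models of the same form are used for control design in \cite{mfcs,yi}.

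The central analytical result of \cite{mcs} is that both subsystems of this model are shifted passive. The hydraulic part \cite[Theorem~3]{mcs} follows from the monotonicity of friction \cite{depersis11,depersis14}. Most of the work concerns the thermal part \cite[Theorem~4]{mcs}, which is deduced from a matrix inequality proved in four steps:
\begin{enumerate}[label=(\alph*),nosep]
\item the sign pattern and the zero row and column sums of a convection matrix are verified;
\item a lemma of \cite{hangos} yields its semidefiniteness;
\item this property is passed to a Schur complement, to account for junctions without volume;
\item vanishing flows are treated by a block decomposition and a second lemma of \cite{hangos}.
\end{enumerate}
The related proofs in \cite{rein,hauschild} eliminate the junctions first and then establish diagonal dominance of a symmetrized matrix. Step (b) can also be carried out with the sum-of-squares formula for balanced digraphs \cite{olfati}. All these arguments obtain the sign of a quadratic form from the equality of inflow and outflow at every node.

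{\bf Contributions:} We prove \cite[Theorem~4]{mcs}, with the same hypotheses (constant flows, volumes and demands), storage function and output, without steps (a)--(d). We keep the volume balances in the computation even though the volumes are at rest. Every transfer of water between adjacent elements is then dissipative on its own, and the proof reduces to the product rule and the identity
\begin{equation}\label{eq:square}
\tfrac12 z^2-\tfrac12 x^2+z(x-z)=-\tfrac12(x-z)^2 .
\end{equation}
The whole argument is Lemma~\ref{lem:main} and the few lines that prove Theorem~\ref{thm:thermal}. The lemma gives the dissipation exactly, for any two trajectories with common, possibly time-varying, flows and volumes. For constant flows and volumes, it also determines when the detectability condition assumed in \cite{mcs} holds (Appendix~\ref{app:detect}). The hydraulic theorem is proved for completeness, by the known monotonicity argument.

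Combining a transport equation with its mass balance to obtain a quadratic estimate is a standard idea in finite volume analysis. The closest result of this kind known to us is \cite[Theorem~3.1]{gallouet}. Storage functions that depend on inventories are used for process networks in \cite{jillson}, and a two-layer tank with varying volumes is treated as a time-varying port-Hamiltonian system in \cite[Section~7.2]{cherifi}. Our contribution is to show that this idea replaces all of the matrix analysis for the model of \cite{mcs}. None of these results is invoked in our proofs.

{\bf Notation:} We write $\diag(x)$ for the diagonal matrix built from a vector $x$, $e_c$ for the coordinate vector with index $c$, and $\mathbf 1$ for the all-ones vector. A bar marks an equilibrium value. Inputs are continuous functions of time, and time arguments are usually suppressed.

\section{System Setup}

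The DH system of \cite{mcs} is a finite connected graph $\mathcal G=(\mathcal N,\mathcal E)$. Its edges are pipes, valves and pumps. Its nodes are simple junctions and the hot and cold layers of the tanks. Each producer and each consumer exchanges heat with the water in one designated pipe. An edge $i$ has a reference orientation and carries a flow $q_i$ of arbitrary sign.

We call any edge or node a \emph{cell}. A cell $c$ has volume $V_c$ and temperature $T_c$. As in \cite{mcs}, the density and specific heat of water are normalized to one. For the thermal model we assume the following.

\begin{assumption}\label{ass}
(i) Edges have constant positive volumes. (ii) The nodes in a fixed, possibly empty, set $\mathcal N_0$ have zero volume, and all other nodes have positive volume on the time interval considered. (iii) Each node in $\mathcal N_0$ receives a positive total inflow.
\end{assumption}

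\begin{remark}\label{rem:models}
Assumption~\ref{ass} covers both thermal models of \cite{mcs}. The full model \cite[Theorem~2]{mcs} has $\mathcal N_0=\emptyset$. In the reduced model \cite[Corollary~1]{mcs}, for which \cite[Theorem~4]{mcs} is stated, valves and pumps are contracted, $\mathcal N_0$ is the set of simple junctions, and (iii) is a hypothesis. In Sections~\ref{sec:thermal} and \ref{sec:passth}, $\mathcal G$ stands for either the original or the contracted graph, and $q$ for its vector of flows.
\end{remark}

\section{Hydraulic Model}

For the hydraulics, each tank is regarded as one node, and a spanning tree whose chords are pipes is fixed. Let $F$ be the associated fundamental loop matrix and $q_{\rm f}$ the vector of chord flows, so that $q=F^\top q_{\rm f}$. The flow model of \cite{mcs} is
\begin{equation}\label{eq:flow}
\mathcal J_{\rm f}\dot q_{\rm f}=-Ff_{\rm E}(F^\top q_{\rm f})+w_{\rm f}+B_{\rm b}w_{\rm b}.
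\end{equation}
The inertia matrix $\mathcal J_{\rm f}$ is constant, symmetric and positive definite. The input $w_{\rm f}$ collects the pressures of the controlled pumps, and $B_{\rm b}w_{\rm b}$ is the constant contribution of the booster pumps. The $i$th component of $f_{\rm E}(q)$ is the friction loss $f_i(q_i)=K_i|q_i|q_i$, with $K_i\ge0$. We only use that each $f_i$ is non-decreasing.

\section{Thermal Model}\label{sec:thermal}

This section recalls the balances that define the thermal model of \cite{mcs}. At a given time, the \emph{source} and \emph{target} of an edge $i$ are the end nodes that its stream leaves and enters. If $q_i=0$, they are assigned by the reference orientation. The sets of edges with source $k$ and with target $k$ are denoted by $\mathfrak S_k$ and $\mathfrak T_k$.

\subsection{Edges}

An edge $i$ with source $k$ obeys
\begin{equation}\label{eq:edge}
\dot V_i=0,\qquad V_i\dot T_i=|q_i|(T_k-T_i)+P_i .
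\end{equation}
Here $P_i$ is the injected power $P_{{\rm pr},i}$ at a producer, minus the demand $P_{{\rm c},i}$ at a consumer, and zero elsewhere.

\subsection{Nodes}

A node $k$ has no heat input, so we set $P_k=0$. It obeys
\begin{subequations}\label{eq:node}
\begin{align}
\dot V_k&=\sum_{i\in\mathfrak T_k}|q_i|-\sum_{i\in\mathfrak S_k}|q_i|,\label{eq:nodeV}\\
V_k\dot T_k&=\sum_{i\in\mathfrak T_k}|q_i|(T_i-T_k).\label{eq:nodeT}
\end{align}
\end{subequations}
For $k\in\mathcal N_0$ both left-hand sides are read as zero, and $T_k$ need not be differentiable. In that case \eqref{eq:nodeT} says that
\begin{equation}\label{eq:mean}
T_k=\frac{\sum_{i\in\mathfrak T_k}|q_i|T_i}{\sum_{i\in\mathfrak T_k}|q_i|}.
\end{equation}

\subsection{Thermal model in vector form}

Let $T_{\rm th}$ and $V_{\rm th}$ collect the temperatures and volumes of the cells outside $\mathcal N_0$. Substituting \eqref{eq:mean} into \eqref{eq:edge} gives the model
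\begin{equation}\label{eq:th}
\diag(V_{\rm th})\dot T_{\rm th}=A_{\rm th}(q)T_{\rm th}+B_{\rm pr}P_{\rm pr}-B_{\rm c}P_{\rm c},
\end{equation}
where the columns of $B_{\rm pr}$ and $B_{\rm c}$ are the coordinate vectors of the producers' and consumers' pipes. This substitution is the definition of $A_{\rm th}$ in \cite[Appendix~F]{mcs}. Hence every solution of \eqref{eq:th}, completed by \eqref{eq:mean}, satisfies the temperature balances of all cells. We denote the completed vector by $T$, and likewise let $V$ and $P$ be indexed by all cells.

An edge $i$ with source $k$ and target $l$ gives rise to two \emph{transfers} of water, $k\to i$ and $i\to l$, both of rate $|q_i|$. We write $\sum_{a\to b}$ for the sum over all transfers and $m_{ab}\ge0$ for the rate of $a\to b$. In this notation, \eqref{eq:edge} and \eqref{eq:node} are the rows of
\begin{subequations}\label{eq:transfer}
\begin{align}
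\dot V&=\sum_{a\to b}m_{ab}(e_b-e_a),\label{eq:V}\\
\diag(V)\dot T&=\sum_{a\to b}m_{ab}(T_a-T_b)e_b+P.\label{eq:T}
\end{align}
\end{subequations}

\section{Passivity Properties}

We use the same notion of passivity as \cite{mcs}.

\begin{definition}
Let $(\bar x,\bar u)$ be an equilibrium pair, with output value $\bar y$, of a system with state $x$, input $u$ and output $y$. The system is \emph{shifted passive} with storage function $\mathcal H(x)\ge0$ if all its solutions satisfy $\dot{\mathcal H}\le(y-\bar y)^\top(u-\bar u)$.
\end{definition}

\subsection{Passivity of the Flow Dynamics}

\begin{theorem}[{\cite[Theorem~3]{mcs}}]\label{thm:flow}
For constant $w_{\rm b}$ and any equilibrium pair $(\bar q_{\rm f},\bar w_{\rm f})$, system \eqref{eq:flow} is shifted passive with input $w_{\rm f}$, output $q_{\rm f}$ and storage function $\mathcal H_{\rm f}=\frac12(q_{\rm f}-\bar q_{\rm f})^\top\mathcal J_{\rm f}(q_{\rm f}-\bar q_{\rm f})$.
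\end{theorem}

\begin{proof}
Subtract the equilibrium equation from \eqref{eq:flow} and multiply by $(q_{\rm f}-\bar q_{\rm f})^\top$. With $\bar q=F^\top\bar q_{\rm f}$, this gives
\begin{align*}
\dot{\mathcal H}_{\rm f}={}&(q_{\rm f}-\bar q_{\rm f})^\top(w_{\rm f}-\bar w_{\rm f})\\
&-\sum_{i\in\mathcal E}(q_i-\bar q_i)\big(f_i(q_i)-f_i(\bar q_i)\big).
\end{align*}
Every summand is non-negative, since $f_i$ is non-decreasing.
\end{proof}

\subsection{Passivity of the Thermal Dynamics}\label{sec:passth}

In the next lemma the flows may vary, vanish or reverse.

\begin{lemma}\label{lem:main}
Under Assumption~\ref{ass}(i)--(ii), let $(T,P)$ and $(T',P')$ satisfy \eqref{eq:transfer} with the same flows and volumes. Put $\theta=T-T'$ and $\mathcal H=\frac12\sum_cV_c\theta_c^2$. Then
\begin{equation}\label{eq:main}
\dot{\mathcal H}=\theta^\top(P-P')-\frac12\sum_{a\to b}m_{ab}(\theta_a-\theta_b)^2 .
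\end{equation}
\end{lemma}

\begin{proof}
By linearity, $\theta$ satisfies \eqref{eq:T} with $P-P'$ in place of $P$. Apply the product rule, in which the cells of $\mathcal N_0$ contribute zero to both sides, and insert \eqref{eq:V} and \eqref{eq:T}:
\begin{align*}
\dot{\mathcal H}={}&\sum_c\Big(\tfrac12\theta_c^2\,\dot V_c+\theta_c\,V_c\dot\theta_c\Big)\\
={}&\sum_{a\to b}m_{ab}\Big[\tfrac12\theta_b^2-\tfrac12\theta_a^2+\theta_b(\theta_a-\theta_b)\Big]\\
&+\theta^\top(P-P').
\end{align*}
By \eqref{eq:square}, the bracket equals $-\frac12(\theta_a-\theta_b)^2$.
\end{proof}

The main theorem is the case in which the second trajectory is an equilibrium.

\begin{theorem}[{\cite[Theorem~4]{mcs}}]\label{thm:thermal}
Let Assumption~\ref{ass} hold, let flows and volumes be at a steady state $(\bar q,\bar V_{\rm th})$, and let $P_{\rm c}$ be constant. For any equilibrium pair $(\bar T_{\rm th},\bar P_{\rm pr})$, system \eqref{eq:th} is shifted passive with input $P_{\rm pr}$, output $y_{\rm th}=B_{\rm pr}^\top T_{\rm th}$ and storage function
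\[
\mathcal H_{\rm th}=\tfrac12(T_{\rm th}-\bar T_{\rm th})^\top\diag(\bar V_{\rm th})(T_{\rm th}-\bar T_{\rm th}).
\]
\end{theorem}

\begin{proof}
Complete a solution $T_{\rm th}$ and the constant solution $\bar T_{\rm th}$ by \eqref{eq:mean}, and apply Lemma~\ref{lem:main} to them. The added cells have no volume, so $\mathcal H=\mathcal H_{\rm th}\ge0$. The demands cancel in $P-P'$, so \eqref{eq:main} gives
\[
\dot{\mathcal H}_{\rm th}\le\theta^\top(P-P')=(y_{\rm th}-\bar y_{\rm th})^\top(P_{\rm pr}-\bar P_{\rm pr}).\qedhere
\]
\end{proof}

\begin{remark}
\begin{enumerate}[label=(\roman*),wide,labelindent=0pt]
\item At a steady state the terms $\frac12\theta_c^2\dot V_c$ are zero. If they are discarded, a transfer contributes $m_{ab}\theta_b(\theta_a-\theta_b)$, which has no definite sign, and one is led to study the matrix $A_{\rm th}$. Keeping them completes the square for each transfer separately. Physically, a parcel of water takes its share of $\mathcal H$ out of cell $a$, and mixing it into cell $b$ cannot increase $\mathcal H$.

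\item Assumption~\ref{ass}(iii) enters the proof only through \eqref{eq:mean}. By \eqref{eq:nodeV}, a node in $\mathcal N_0$ without inflow has no outflow either, so its temperature can be assigned arbitrarily in \eqref{eq:T}. The proof therefore also covers the extension to stagnant junctions in \cite[Appendix~G]{mcs}.

\item Suppose that flows and demands are constant but some tank is charging or discharging. For any constant solution $(\bar T_{\rm th},\bar P_{\rm pr})$ of \eqref{eq:th}, the same proof gives the passivity inequality with $V_{\rm th}(t)$ in place of $\bar V_{\rm th}$, as long as no layer empties. This case lies outside \cite[Theorem~4]{mcs}, whose storage function and proof use volumes at rest. In fact, $A_{\rm th}$ is then not negative semidefinite (Appendix~\ref{app:charging}).

\item For time-varying flows, Lemma~\ref{lem:main} gives incremental passivity between trajectories with the same flows, volumes and demands, with no separation of time scales. It does not in general give shifted passivity about a constant temperature profile, since such a profile need not remain a solution when the flows change.
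\end{enumerate}
\end{remark}

\section{Conclusions}

We have derived the shifted passivity of the thermal model of \cite{mcs}, at constant flows, volumes and demands, from one application of the product rule to its volume and temperature balances. The same computation covers the full and reduced models, junctions without volume and edges without flow. It compares trajectories that share their hydraulic variables. Comparing trajectories with different flows, as a stability analysis of the coupled system would require, is not addressed here.

\appendix

\section{Tanks that are not at rest}\label{app:charging}

Neither appendix is needed for Theorems~\ref{thm:flow} and \ref{thm:thermal}. In a tank that is charging or discharging, one layer $k$ is shrinking, so its total outflow $\beta$ exceeds its total inflow $\alpha$. Take $T_{\rm th}=\mathbf 1+\varepsilon e_k$. All edges have temperature one, and so do the nodes in $\mathcal N_0$, by \eqref{eq:mean}. By \eqref{eq:edge} and \eqref{eq:nodeT}, the vector $A_{\rm th}T_{\rm th}$ has the entry $-\alpha\varepsilon$ at $k$, the entry $|q_i|\varepsilon$ at each $i\in\mathfrak S_k$, and zeros elsewhere. Thus
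\[
T_{\rm th}^\top A_{\rm th}T_{\rm th}=(\beta-\alpha)\varepsilon-\alpha\varepsilon^2,
\]
which is positive for small $\varepsilon>0$.

\section{A consequence of Lemma~\ref{lem:main} for control design}\label{app:detect}

The proportional-integral temperature controller of \cite[Appendix~I]{mcs} is proposed under the detectability condition
\begin{equation}\label{eq:detect}
P_{\rm pr}\equiv\bar P_{\rm pr},\ \ y_{\rm th}\equiv\bar y_{\rm th}\ \ \Longrightarrow\ \ T_{\rm th}(t)\to\bar T_{\rm th}.
\end{equation}
Let $\Gamma$ be the undirected graph on the cells in which $a$ and $b$ are adjacent when there is a transfer of positive rate between them.

\begin{proposition}
Under the hypotheses of Theorem~\ref{thm:thermal}, condition \eqref{eq:detect} holds if and only if every connected component of $\Gamma$ contains a producer's pipe.
\end{proposition}

\begin{proof}
Suppose that every component contains one. Take a solution satisfying the premise of \eqref{eq:detect} and put $\theta=T-\bar T$. By \eqref{eq:main}, $\mathcal H_{\rm th}$ is non-increasing, and $\theta_a-\theta_b$ is square integrable on $[0,\infty)$ whenever $m_{ab}>0$. In particular, $T_{\rm th}$ is bounded. Since \eqref{eq:mean} and \eqref{eq:th} have constant coefficients, $\theta$ and $\dot\theta$ are bounded too. A square integrable function with bounded derivative tends to zero (Barbalat's lemma), so $\theta_a-\theta_b\to0$ for all adjacent $a,b$. Every cell is joined in $\Gamma$ to a producer's pipe, where $\theta$ vanishes identically. Hence $\theta\to0$.

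Conversely, let $\chi$ be the indicator vector of a component without a producer's pipe. Then $\chi_a=\chi_b$ whenever $m_{ab}>0$, so $\bar T+\chi$ is a constant solution of \eqref{eq:T} with input $\bar P_{\rm pr}$ and output $\bar y_{\rm th}$. By Assumption~\ref{ass}(iii), the component contains a cell outside $\mathcal N_0$. The state of this solution therefore differs from $\bar T_{\rm th}$, and \eqref{eq:detect} fails.
\end{proof}

\end{document}
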